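# The Least Re-identification Risk of Useful Representations of Independent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A user representation is released because it says something about the user. We determine how much re-identification risk this forces in the two-site framework of Carey et al. Suppose each of $n$ users has $r$ independent bounded attributes, and representations predict them with correlation $\rho$. Once $r\gtrsim\rho^{-6}\log n$, a single polynomial-time attack re-identifies a random user with probability $\Omega(\rho^4)$ against every mechanism in that framework, including those run by a curator with secret keys.

For uniform binary attributes and $n\ge\rho^{-6}$, this is optimal up to a constant. We give a mechanism with risk $O(\rho^4)$, whereas $k$-anonymity and on-device mechanisms have risk $\Omega(\rho^2)$. Under the same conditions, we also remove the framework's assumption that samples are drawn independently. For arbitrary mechanisms serving at least $8/\rho^2$ sites, the least matching risk for a random pair of sites is of order $\rho^6$, up to a logarithmic factor.

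## 1 Introduction

Browsers, streaming services and advertising platforms describe their users to third parties through compact representations. Two parties that hold representations of the same person can compare them and try to link their records. A designer wants each representation to be informative and this comparison to fail.

Carey et al. [1] introduced a framework for measuring how often the comparison succeeds. For Chrome's Topics API, they found that the risk among ten million users stays below 3% over eight epochs, but grows with the number of epochs. Such a measurement concerns one design. It does not say whether a better design could be equally useful and keep the risk negligible.

**The limits of design.** The space of designs is large. A mechanism may keep state, correlate its noise over time, use secret keys, or mix the data of different users to plant decoys. An attack tuned to one design can fail completely on another.

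We bound the risk of all these designs at once. When users have enough independent attributes, every fixed level of utility forces a risk that does not decrease with the population size. However, this unavoidable risk is polynomially smaller than what the two standard approaches, local noise and $k$-anonymous cohorts, can achieve.

**Applications.** Under the data model of [1], our lower bounds apply to any replacement for the Topics API that returns one topic per week. Our main construction applies to any method that summarizes a random group of $p$ users. For prime $p$ and i.i.d. profiles that the curator can simulate, it leaves the utility unchanged and lowers the two-site risk from $1/p$ to $O(1/p^2+1/n)$.

### 1.1 Main contributions

Let $\rho$ be the correlation between a decoded representation and the user's profile. For uniform binary attributes with $n\ge\rho^{-6}$ and $r\gtrsim\rho^{-6}\log n$, we obtain the following (Theorem 1).

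| Class of mechanisms | Least risk when two sites collude |
|---|---|
| On-device | $\Theta(\rho^2)$ |
| All mechanisms in the framework of [1] | $\Theta(\rho^4)$ |
| Arbitrary, serving at least $8/\rho^2$ sites (matching setting) | $\Omega(\rho^6)$ and $O(\rho^6\log(2/\rho))$ |

The first row is a benchmark. The other two rest on three contributions.

- We give an efficient attack that attains the $\Omega(\rho^4)$ bound. It needs no linked examples and no description of the mechanism beyond its decoder.
- We give a mechanism that attains $O(\rho^4)$. It uses overlapping groups defined by random parabolas over a finite field.
- We show that correlating the samples within a site gains a further factor of about $\rho^2$, and that no mechanism serving that many sites can do substantially better.

The lower bounds need only independent, bounded, centered attributes, with identically distributed users in the first row.

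## 2 Related Work

**Risk of a given mechanism.** The closest work is [1], whose model we use. Other studies of the Topics API give attacks on it [2, 3] and analyze its privacy and utility [4]. Thresholds for linkage are known for correlated databases [5], obfuscated time series [6] and locally private releases [7]. These works study a given channel or a given type of local mechanism. We minimize over mechanisms that may couple all users.

**Limits of anonymization.** It is well known that $k$-anonymity [8] loses utility in high dimension [9], and that high-dimensional records can be linked [10]. Reconstruction and tracing attacks [11, 12] show that releasing many accurate statistics compromises privacy, and our lower bounds are in that spirit. The difference is that our attacker holds no true record. Both sides of the comparison are produced by the mechanism.

**Information-theoretic measures.** The full-information risk of [1] is equivalent to maximal leakage [13]. We study their partial-information risk, in which the attacker sees only samples. The two risks turn out to have different optimal exponents.

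**Techniques.** Our attack is a thresholded form of Gram–Schmidt orthogonalization, related to matching pursuit [14]. Guessing a user with probability equal to a squared coefficient is borrowed from quantum state discrimination, where a similar squaring of success probabilities appears [15]. We also use Maurey's sampling method [16], polynomial designs [17], the switching method [18], and the Rényi analysis of Gaussian noise [19].

## 3 Model

There are $n\ge2$ users. We write $|\cdot|$ for the Euclidean norm. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. Logarithms are natural. The letters $c$ and $C$, and all asymptotic notation, denote universal constants unless stated otherwise.

**Profiles.** User $i$ has attributes $X_{i,1},\dots,X_{i,r}$, for example one per week. Throughout, we assume that the $nr$ attributes are independent, have mean zero, and lie in the unit ball of a finite-dimensional Euclidean space. The *profile* of user $i$ is
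$$x_i=r^{-1/2}(X_{i,1},\dots,X_{i,r}),$$
so $|x_i|\le1$. Let $\mathbf x$ be the matrix with rows $x_i$. In the *binary model*, the attributes are uniform signs.

**Representations.** Representations lie in a finite set $\mathcal O$. We consider three increasingly general classes of mechanisms.

- An *on-device mechanism* computes a distribution $\mathbf P[i,:]$ on $\mathcal O$ from $x_i$ and private randomness, using the same algorithm for every user. Each site receives an independent sample from it.
- A *matrix mechanism* computes the whole row-stochastic matrix $\mathbf P$ as an arbitrary randomized function of $\mathbf x$. Given $\mathbf x$ and $\mathbf P$, all samples are drawn independently from the corresponding rows. This is the framework of [1].
- A *coordinated mechanism* for $s$ sites outputs representations $O_i^a$, for $i\in[n]$ and $a\in[s]$, with an arbitrary joint law given $\mathbf x$.

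**Utility.** A mechanism comes with a public decoder $f$ that maps $\mathcal O$ to the unit ball of the profile space. Its *utility* is
$$\rho=\mathbb E\langle f(O),x_I\rangle,$$
where $I$ is a uniformly random user and $O$ is that user's representation on a uniformly random site. In the binary model, take $\mathcal O=\{\pm1\}^r$ and $f(o)=o/\sqrt r$. Utility $\rho$ then means that a random attribute is reported correctly with probability $(1+\rho)/2$.

**Attack model.** We use the partial-information setting of [1]. The attacker holds the first site's representations $W_1,\dots,W_n$, labeled by user. It knows how the mechanism works, but sees neither the profiles nor the mechanism's randomness. For a coordinated mechanism, the two sites are a uniformly random pair of distinct sites.

**Success metrics.** In the *random-user setting*, the attacker receives the second site's representation $O$ of a uniformly random user $I$. Its accuracy is the probability that it outputs $I$.

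In the *matching setting*, it receives all $n$ representations of the second site in uniformly random order. We call the positions in this list *slots*. The attacker names a user for each slot, and its accuracy is the expected fraction of correct names.

The *risk* is the best accuracy of any attacker. The matching risk is at least the random-user risk, since a random-user attack can be applied to every slot [1].

**Theorem 1.** *Consider the binary model with $\rho\in(0,1]$, $n\ge\rho^{-6}$ and $r\ge C\rho^{-6}\log n$. Among mechanisms with utility at least $\rho$, the least possible risk is:*

1. *$\Theta(\rho^2)$ for on-device mechanisms, in both settings;*
2. *$\Theta(\rho^4)$ for matrix mechanisms, in both settings;*
3. *between $c\rho^6$ and $C\rho^6\log(2/\rho)$ for coordinated mechanisms with $s\ge8/\rho^2$ sites, in the matching setting.*

Sections 4 and 5 prove the lower bounds, and Section 6 proves the upper bounds.

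## 4 Random-user Accuracy Bounds

Under a matrix mechanism, two decoded samples of the same user have expected inner product at least $\rho^2$. The difficulty is that the mechanism can give many other users equally large inner products. Our attack removes such shared directions one at a time.

The next lemma limits how much utility a few directions can carry. It is proved in the Appendix. From now on, let
$$\varepsilon=\sqrt{\log(2n^2)/r}.$$

**Lemma 1.** *Suppose $\varepsilon\le1$. There is a random variable $G\ge0$, depending only on $\mathbf x$, with $\mathbb E G^2\le49$ and the following property. For every $k\in[n]$, every $\mathbf Q\in\mathbb R^{n\times k}$, and every matrix $\mathbf V$ with $k$ rows of norm at most one,*
$$\langle\mathbf Q\mathbf V,\mathbf x\rangle\le G\left(\sqrt k\,\|\mathbf Q\mathbf V\|_F+\varepsilon\|\mathbf Q\|_1\right).$$

The matrices $\mathbf Q$ and $\mathbf V$ may depend on the profiles in any way. This is what lets us handle a curator.

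### 4.1 One attack for all matrix mechanisms

For $\tau>0$, let $[y]_\tau=y$ if $|y|\ge\tau$, and $[y]_\tau=0$ otherwise. Let $\operatorname{unit}(z)=z/|z|$, with $\operatorname{unit}(0)=0$.

**Algorithm 1 (Peeling attack with threshold $\tau$).**

1. Choose a uniformly random ordering $\sigma$ of the users, and set $z_0=f$.
2. For $j=1,\dots,n$, let $v_j=\operatorname{unit}(z_{j-1}(W_{\sigma(j)}))$. For $o\in\mathcal O$, define
$$c_j(o)=[\langle z_{j-1}(o),v_j\rangle]_\tau,\qquad z_j(o)=z_{j-1}(o)-c_j(o)v_j.$$
3. Given $O$, output $\sigma(j)$ with probability $c_j(O)^2$. With the remaining probability, output any user.

The maps are evaluated only at the observed representations, so the attack uses $O(n^2)$ vector operations. Each step satisfies $|z_j(o)|^2=|z_{j-1}(o)|^2-c_j(o)^2$. Hence, for every $o$,
$$|z_j(o)|\le1,\qquad\sum_jc_j(o)^2\le1,\qquad\sum_j|c_j(o)|\le\frac1\tau,\qquad\#\{j:c_j(o)\ne0\}\le\frac1{\tau^2}.\tag{1}$$
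In particular, step 3 is well defined. We will also use that, for $|z'|\le1$,
$$[\langle z,\operatorname{unit}(z')\rangle]_\tau^2\ge\langle z,z'\rangle^2-\tau^2.\tag{2}$$

**Theorem 2.** *Let $\alpha$ be the accuracy of Algorithm 1, with $\tau=\varepsilon^{2/3}$, against a matrix mechanism with utility $\rho>0$. Then*
$$\rho\le225\left(\alpha^{1/4}+\left(\frac{\log(2n^2)}r\right)^{1/6}\right).$$
*In particular, $\alpha\ge(\rho/450)^4$ whenever $r\ge(450/\rho)^6\log(2n^2)$.*

*Proof.* We may assume $\varepsilon\le1$. The plan is to show that low accuracy makes the mean residuals small, and then to bound the utility removed between successive time scales.

*Step 1: accuracy controls the mean residuals.* Define
$$b_{j,i}=\sum_o\mathbf P[i,o]\,z_j(o).$$
Let $\mathcal F_j$ consist of $\mathbf x$, $\mathbf P$, the users $\sigma(1),\dots,\sigma(j)$, and their first-site samples. It determines $z_j$.

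Condition on $\mathcal F_j$ and on $I=\sigma(j+1)=i$. Then $W_i$ and $O$ are independent samples from row $i$, so $\langle z_j(O),z_j(W_i)\rangle$ has mean $|b_{j,i}|^2$. By (2) and Jensen's inequality, $c_{j+1}(O)^2$ has conditional mean at least $|b_{j,i}|^4-\tau^2$. Averaging over the position of $I$ gives
$$\sum_{j=0}^{n-1}\mathbb E|b_{j,\sigma(j+1)}|^4\le n\eta,\qquad\text{where }\eta=\alpha+\tau^2.$$

Let $h=\lfloor n/2\rfloor$ and $T=\{\sigma(h+1),\dots,\sigma(n)\}$, so that $|T|\ge n/2$. Let $\mathbf B_j$ have $i$-th row $b_{j,i}$ for $i\in T$, and zero otherwise. Put
$$\beta_j=\left(\mathbb E\|\mathbf B_j\|_F^2/|T|\right)^{1/2}.$$
For $j\le h$, each of $\sigma(j+1),\dots,\sigma(n)$ has the same law given $\mathcal F_j$. Thus $\beta_j^2=\mathbb E|b_{j,\sigma(j+1)}|^2$, and
$$\sum_{j=0}^h\beta_j^4\le n\eta.\tag{3}$$

*Step 2: choose one time per scale.* Let $L$ be the largest integer with $2^{L+1}-2\le h$. Then $n/8\le2^L\le n$. For $0\le\ell\le L$, the window $\{2^\ell-1,\dots,2^{\ell+1}-2\}$ has $2^\ell$ elements. By (3), it contains a deterministic time $j_\ell$ with
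$$\beta_{j_\ell}\le(n\eta/2^\ell)^{1/4}.\tag{4}$$
Note that $j_0=0$. Since $T$ is independent of $(\mathbf x,\mathbf P)$,
$$\rho|T|=\mathbb E\langle\mathbf B_0,\mathbf x\rangle=\mathbb E\langle\mathbf B_{j_L},\mathbf x\rangle+\sum_{\ell=1}^L\mathbb E\langle\mathbf B_{j_{\ell-1}}-\mathbf B_{j_\ell},\mathbf x\rangle.\tag{5}$$
By Cauchy–Schwarz and (4), the first term on the right is at most $|T|(8\eta)^{1/4}$.

*Step 3: bound the differences.* We have $\mathbf B_{j_{\ell-1}}-\mathbf B_{j_\ell}=\mathbf Q_\ell\mathbf V_\ell$. Here $\mathbf V_\ell$ has the rows $v_j$ with $j_{\ell-1}<j\le j_\ell$, and
$$\mathbf Q_\ell[i,j]=\mathbb 1\{i\in T\}\sum_o\mathbf P[i,o]\,c_j(o).$$
The matrix $\mathbf V_\ell$ has fewer than $2^{\ell+1}$ rows. By (4) and (1),
$$\left(\mathbb E\|\mathbf Q_\ell\mathbf V_\ell\|_F^2\right)^{1/2}\le2\sqrt{|T|}\left(\frac{n\eta}{2^{\ell-1}}\right)^{1/4},\qquad\sum_\ell\|\mathbf Q_\ell\|_1\le\frac{|T|}\tau.$$
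Apply Lemma 1 and Cauchy–Schwarz to each term of the sum in (5), and divide by $|T|\ge n/2$. This gives
$$\rho\le(8\eta)^{1/4}+14\cdot2^{5/4}\sum_{\ell=1}^L\left(\frac{2^\ell\eta}n\right)^{1/4}+\frac{7\varepsilon}\tau\le216\,\eta^{1/4}+\frac{7\varepsilon}\tau.$$
Finally, $\eta^{1/4}\le\alpha^{1/4}+\sqrt\tau$ and $\varepsilon/\tau=\sqrt\tau=\varepsilon^{1/3}$. ∎

Because the attack is efficient, the bound also applies to matrix mechanisms that rely on cryptography.

### 4.2 On-device mechanisms

Against an on-device mechanism, the attacker can peel using simulated users. This removes essentially all decoys and gives a better exponent.

**Lemma 2.** *Suppose the profiles are identically distributed and $r\ge C\rho^{-6}\log(n/\rho)$. Every on-device mechanism with utility at least $\rho>0$ has random-user risk at least $\rho^2/16$.*

*Proof.* Let $\tau=\rho^2/8$ and $M=\lceil2n/\tau^3\rceil$. Simulate $M$ fresh users and run step 2 of Algorithm 1 on their representations. Choose $J$ uniformly from $\{0,\dots,M-1\}$ and put $z=z_J$. Output any user $i$ with $\langle z(W_i),z(O)\rangle\ge\tau$, if there is one.

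The vectors $v_j$ are independent of $x_I$. Given these vectors, Hoeffding's lemma shows that each $\langle v_j,x_I\rangle$ is subgaussian with variance proxy $1/r$. By (1),
$$\mathbb E\langle f(O)-z(O),x_I\rangle\le\frac1\tau\,\mathbb E\max_j|\langle v_j,x_I\rangle|\le\frac1\tau\sqrt{\frac{2\log(2M)}r}\le\frac\rho2.$$
Let $b=\sum_o\mathbf P[I,o]z(o)$. Then $\mathbb E\langle b,x_I\rangle\ge\rho/2$, so
$$\mathbb E\langle z(W_I),z(O)\rangle=\mathbb E|b|^2\ge\rho^2/4=2\tau.$$
This inner product is at most one. Hence the true user passes the test with probability at least $\tau$.

For $i\ne I$, the pair $(z(O),\operatorname{unit}(z(W_i)))$ has the same law as $(z_J(O),v_{J+1})$. By (1), user $i$ passes with probability at most $1/(M\tau^2)$. The accuracy is therefore at least $\tau-n/(M\tau^2)\ge\tau/2$. ∎

## 5 Matching Model Accuracy Bounds

Step 1 of Theorem 2 fails for coordinated mechanisms, because a user's sample may depend on the other samples at the same site. Instead, we let each site process its own list separately and then average over pairs of sites.

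**Theorem 3.** *Let $\rho>0$, $s\ge8/\rho^2$ and $r\ge448^2\rho^{-6}\log(2n^2)$. Every coordinated mechanism for $s$ sites with utility at least $\rho$ has matching risk at least $10^{-5}\rho^6$.*

*Proof.* Put $\tau=\rho^2/16$ and $\Lambda=(28/\rho)^2$. Site $a$ starts with the vectors $z_i=f(O_i^a)$. While there is a unit vector $v$ for which the coefficients $q_i=[\langle z_i,v\rangle]_\tau$ satisfy $|q|^2>\Lambda$, it replaces every $z_i$ by $z_i-q_iv$.

We choose $v$ by a fixed rule that depends only on the multiset of current vectors. The procedure can therefore be run on a shuffled list.

No norm increases, and a round lowers $\sum_i|z_i|^2$ by $|q|^2$. So the procedure stops, and the values $|q|^2$ sum to at most $n$. By Lemma 1 with $k=1$, a round lowers $\sum_i\langle z_i,x_i\rangle$ by at most
$$G(|q|+\varepsilon\|q\|_1)\le G|q|^2\left(\Lambda^{-1/2}+\varepsilon/\tau\right)\le G|q|^2\rho/14.$$
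Since $\mathbb EG\le7$, the expected total loss is at most $n\rho/2$.

Let $z_i^a$ be the final vectors and $\bar z_i=\frac1s\sum_az_i^a$. Then $\mathbb E\langle\bar z_I,x_I\rangle\ge\rho/2$, so $\mathbb E|\bar z_I|^2\ge\rho^2/4$. For a random pair $a\ne b$,
$$\mathbb E\langle z_I^a,z_I^b\rangle\ge\frac{s\,\mathbb E|\bar z_I|^2-1}{s-1}\ge\frac{\rho^2}8.$$

For a slot of site $b$ with final vector $z'$, the attacker names user $i$ with probability $[\langle z_i^a,\operatorname{unit}(z')\rangle]_\tau^2/\Lambda$. These probabilities sum to at most one by the stopping rule at site $a$. By (2), the accuracy is at least
$$\frac{(\rho^2/8)^2-\tau^2}\Lambda=\frac{3\rho^6}{256\cdot784}\ge10^{-5}\rho^6.\qquad∎$$

The required number of sites has the right order. Suppose $s\le\rho^{-2}$ and $s$ divides $r$, in the binary model. Give each site its own $r/s$ attributes, decoded as a unit vector. The utility is $1/\sqrt s\ge\rho$. The lists are independent, and the risk is $1/n$.

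## 6 Mechanisms That Attain the Bounds

The risk bounds in this section hold for every $r$.

### 6.1 An on-device mechanism

**Lemma 3.** *In the binary model, let each sample reveal the profile with probability $\rho$ and equal $\bot$ otherwise, with $f(\bot)=0$. The utility is $\rho$, and the matching risk is at most $\rho^2+2/n$.*

*Proof.* Tell the attacker the owners of the slots whose users revealed on both sites. There are $\rho^2n$ of these in expectation.

Every other slot that holds a profile is equally likely to belong to each user with $W_i=\bot$. There are at least as many such users as such slots, so these slots contribute at most one correct name in expectation. The slots holding $\bot$ are interchangeable, so they also contribute at most one. ∎

### 6.2 The parabola mechanism

Suppose the profiles are i.i.d. from a law $\nu$ that the curator can sample. Let $p$ be an odd prime, and let $\mathrm{Agg}$ be any function that summarizes $p$ profiles by an element of $\mathcal O$. A *parabola* is the graph in $\mathbb F_p^2$ of a polynomial of degree at most two. Each cell lies on $p^2$ parabolas, and distinct parabolas share at most two cells.

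**Algorithm 2 (Parabola mechanism).** Split the users into cohorts of size $\lfloor p^2/2\rfloor$, with at most one smaller cohort. Independently for each cohort:

1. Give the users secret, distinct, uniformly random cells $U_i\in\mathbb F_p^2$.
2. Build a table with $x_i$ in cell $U_i$, and an independent draw from $\nu$ in every other cell.
3. To produce a sample for user $i$, choose a uniformly random parabola through $U_i$. Output $\mathrm{Agg}$ of the $p$ profiles on it.

This is a matrix mechanism. Two parabolas of the same user always meet, but so do a constant fraction of all pairs of parabolas. An overlap is therefore only weak evidence of a link.

**Theorem 4.** *Under Algorithm 2, a user's profile and representation have the same joint law as $(y_J,\mathrm{Agg}(y_1,\dots,y_p))$, where the $y_j$ are i.i.d. from $\nu$ and $J$ is an independent uniform element of $[p]$. The matching risk is $O(1/p^2+1/n)$.*

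*Proof.* The first claim is immediate from the construction. For the second, tell the attacker which cohort each slot belongs to. It suffices to show that, in a cohort of $k\le p^2/2$ users, each slot is named correctly with probability $O(1/k)$. We may assume $p\ge11$ and $k\ge2$.

Let $g_i$ and $g_i'$ be the parabolas of user $i$ on the two sites, and let $\pi$ map slots to users. A *configuration* consists of $\pi$ and all triples $(U_i,g_i,g_i')$. All configurations are equally likely. The table has i.i.d. entries whatever the configuration, so it is independent of the configuration.

Give the attacker the table and the *view*, which consists of the labeled parabolas $g_i$ and the parabola in each slot. Fix the table, the other cohorts and the attacker's randomness. Fix a slot, and let $i$ be its owner. The guess for this slot is now a function of the view.

*Switching.* Let $F$ and $F'$ be the cells of $g_i\setminus g_i'$ and $g_i'\setminus g_i$, respectively, that hold no user. Call $j\ne i$ *switchable* if
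$$g_j\ne g_j',\qquad g_j'\cap F\ne\emptyset,\qquad g_j\cap F'\ne\emptyset.$$
Let $N$ be the number of switchable users.

For a switchable $j$, move $i$ to a cell of $g_j'\cap F$ and move $j$ to a cell of $g_j\cap F'$, choosing by a fixed rule. Then exchange their second-site parabolas and their slots. Since $F$ and $F'$ are disjoint, the result is a configuration. It has the same view.

Let $\mathcal E$ be the event that the guess is correct and $g_i\ne g_i'$. Any configuration arises from at most four switches that start in $\mathcal E$. Indeed, $i$ is the guess and $j$ is the new owner of the slot, which determines the old parabolas and the old $\pi$. The old cells lie in $g_i\cap g_i'$ and $g_j\cap g_j'$, and each of these sets has at most two elements. Hence
$$\mathbb E[N\,\mathbb 1_{\mathcal E}]\le4.\tag{6}$$

*Counting switchable users.* Condition on $\pi$ and on $(U_i,g_i,g_i')$ with $g_i\ne g_i'$. The other users occupy a uniformly random subset of at most half of the remaining cells. By Hoeffding's inequality for sampling without replacement [20], both $F$ and $F'$ have at least $p/4+1$ cells, except with probability $O(e^{-cp})$.

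Now condition on all cells, with $F$ and $F'$ this large. The set $F$ has at most one cell in each column. Its cells outside the column of $U_j$ lie on $g_j'$ with probability $1/p$ each, and these events are pairwise independent. The number that occur has mean $\mu\ge1/4$ and second moment at most $\mu+\mu^2$. So $g_j'$ meets $F$ with probability at least $\mu/(1+\mu)\ge1/5$.

Independently, $g_j$ meets $F'$ with probability at least $1/5$. Thus $j$ is switchable with probability at least $1/25-1/p^2\ge1/50$, independently across $j$. By a Chernoff bound, $N\ge(k-1)/100$ except with probability $O(e^{-ck})$.

Combining this with (6) and $\mathbb P(g_i=g_i')=p^{-2}$, the guess is correct with probability at most
$$p^{-2}+\frac{400}{k-1}+O(e^{-cp}+e^{-ck})=O(1/k).\qquad∎$$

### 6.3 A coordinated mechanism

Suppose a site gives the same representation to all $p$ members of a group. It then sees only one distinct vector for every $p$ users. We exploit this to hide the overlaps between groups behind a secret pool of noise that has higher dimension than the number of vectors observed.

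**Theorem 5.** *In the binary model, for every sufficiently large integer $p$ and every $s\ge2$, there is a coordinated mechanism with utility at least $1/(4\sqrt p)$ and matching risk $O(p^{-3}\log p+1/n)$.*

*Proof.* Let $q=\lfloor p^2/(64\log p)\rfloor$ and $m=4q$. Split the users into cohorts of size $pq$, with at most one smaller cohort. Cohorts are treated independently. Consider one of size $k\le pq$.

*Construction.* For each attribute $t$, multiply the $k$ signs $X_{i,t}$ by absolute values of independent standard Gaussians. Append $m$ further independent standard Gaussians. This gives independent vectors $\xi_t\sim\mathcal N(0,\mathbf I_{k+m})$, which are secret and common to all sites.

Each site is then served with fresh randomness, as follows. Seat the users uniformly at random in $q$ groups of $p$ seats, and let $\mathbf A\in\{0,1\}^{q\times k}$ be the membership matrix. Draw a standard Gaussian matrix $\mathbf R\in\mathbb R^{q\times m}$. Call it *good* if its singular values lie in $[\sqrt m/4,\,2\sqrt m]$.

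The singular values lie within $\sqrt q+y$ of $\sqrt m$ except with probability $2e^{-y^2/2}$ [21]. So $\mathbf R$ is good except with probability $2e^{-m/32}$. Set
$$\mathbf M=\frac1{\sqrt5}\begin{pmatrix}\mathbf A/\sqrt p&\mathbf R/\sqrt m\end{pmatrix}$$
if $\mathbf R$ is good, and $\mathbf M=0$ otherwise. In both cases $\mathbf M\mathbf M^\top\preceq\mathbf I$. With fresh $\zeta_t\sim\mathcal N(0,\mathbf I_q)$, let
$$Y_t=\mathbf M\xi_t+(\mathbf I-\mathbf M\mathbf M^\top)^{1/2}\zeta_t.$$
Every user in group $g$ receives the representation $(\operatorname{sign}Y_t[g])_{t\le r}$.

*Utility.* Condition on $\mathbf A$ and a good $\mathbf R$. If user $i$ is in group $g$, then $\xi_t[i]$ and $Y_t[g]$ are standard Gaussians with correlation $1/\sqrt{5p}$. Their signs have correlation $\frac2\pi\arcsin(1/\sqrt{5p})\ge0.28/\sqrt p$. The utility is therefore at least $1/(4\sqrt p)$ for large $p$.

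*What two sites see.* Tell the attacker which cohort each slot belongs to, and mark the second site by primes. Given the matrices, with $\mathbf R$ and $\mathbf R'$ good, the pairs $(Y_t,Y_t')$ are i.i.d. centered Gaussians. Their marginal covariances are the identity, and their cross-covariance is $\boldsymbol\Gamma/(5p)$, where
$$\boldsymbol\Gamma=\mathbf A\mathbf A'^\top+\frac pm\mathbf R\mathbf R'^\top.$$
Except with probability $4e^{-m/32}$, the attacker's observations can thus be simulated from $\mathbf A$, the group of each slot, and $\boldsymbol\Gamma$. It suffices to bound the accuracy of an attacker who is given these three objects.

Fix a good $\mathbf R$ and leave $\mathbf R'$ unconditioned. The columns of $\frac pm\mathbf R\mathbf R'^\top$ are independent centered Gaussians with covariance at least $\frac{p^2}{16m}\mathbf I\succeq(\log p)\mathbf I$. So we only help the attacker by replacing this term with independent $\mathcal N(0,\log p)$ entries.

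*Risk.* Given $\mathbf A$ and the groups of the slots, the map $\pi$ from slots to users is uniform. Exchanging the owners of two slots changes $\mathbf A\mathbf A'^\top$ by a matrix of the form $(e_g-e_{g'})(e_h-e_{h'})^\top$, whose Frobenius norm is at most two.

Let $\mathbb P$ and $\mathbb P'$ be Gaussian laws with identity covariance whose means are at distance $d$. For every event $E$ and every $\lambda>1$, Hölder's inequality gives
$$\mathbb P(E)\le e^{(\lambda-1)d^2/2}\,\mathbb P'(E)^{1-1/\lambda}.$$
We use this with $d^2\le4/\log p$ and $\lambda=\log p$. Let $\varphi$ be the guess for a slot $u$, and let $\pi'$ be $\pi$ with the owners of slots $u$ and $w$ exchanged. Then
$$\mathbb P_\pi(\varphi=\pi(u))\le e^2\,\mathbb P_{\pi'}(\varphi=\pi'(w))^{1-1/\lambda}.$$
Average over $\pi$ and a uniform slot $w$. Since $w$ is independent of $\pi'$, Jensen's inequality bounds the accuracy by $e^2k^{-1+1/\lambda}\le e^5/k$, where we used $k\le p^3$.

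For large $p$ we also have $4e^{-m/32}\le1/k$. Each cohort therefore contributes $O(1)$ correct names in expectation. ∎

### 6.4 Proof of Theorem 1

The lower bounds follow from Lemma 2, Theorem 2 and Theorem 3. For the upper bounds we may assume that $\rho$ is small, since otherwise revealing the profile suffices. The terms $1/n$ are absorbed because $n\ge\rho^{-6}$.

Part 1 follows from Lemma 3.

For part 2, choose an odd prime $p\in[1/(4\rho^2),1/(2\rho^2)]$, and let $\mathrm{Agg}$ take the majority in each attribute. By Theorem 4, the utility is
$$2^{-(p-1)}\binom{p-1}{(p-1)/2}\ge\frac1{\sqrt{2p}}\ge\rho,$$
and the risk is $O(\rho^4)$.

For part 3, apply Theorem 5 with $p=\lfloor1/(16\rho^2)\rfloor$. ∎

## 7 Relation to Other Privacy Notions

### 7.1 Local differential privacy

A locally private randomizer applied to the profile is an on-device mechanism. Under the hypotheses of Lemma 2, its risk is $\Omega(\rho^2)$, however it correlates its noise across attributes.

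Local noise does protect short profiles. In the binary model, report each attribute correctly with probability $(1+\rho)/2$, independently. Given $W$ and $I=i$, the density of $O$ with respect to the uniform law is $L_i(o)=\prod_t(1+\rho^2W_{i,t}o_t)$. For uniform $o$, the random-user risk is
$$\frac1n\mathbb E\max_iL_i(o)\le\frac1n\Big(\sum_i\mathbb EL_i(o)^2\Big)^{1/2}=\sqrt{\frac{(1+\rho^4)^r}n}.$$
This is at most $n^{-1/4}$ when $r\le\frac12\rho^{-4}\log n$. So the factor $\log n$ in Theorem 2 is necessary.

### 7.2 $k$-anonymity and full information

In the full-information setting of [1], the attacker knows $\mathbf P$. The best random-user accuracy is then $\frac1n\sum_o\max_i\mathbf P[i,o]$.

**Lemma 4.** *For every matrix mechanism with utility $\rho>0$, the expected full-information accuracy is at least $\rho^2-2\sqrt{(\log n)/r}$.*

*Proof.* Let $w_i=\mathbf P[i,O]/\sum_j\mathbf P[j,O]$. The expected accuracy is $\mathbb E\max_iw_i$, and $\rho=\mathbb E\langle f(O),\sum_iw_ix_i\rangle$. Therefore
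$$\rho^2\le\mathbb E\Big|\sum_iw_ix_i\Big|^2\le\mathbb E\max_iw_i+\mathbb E\max_{i\ne j}\langle x_i,x_j\rangle_+.$$
Each inner product is subgaussian with variance proxy $1/r$, so the last term is at most $\sqrt{2\log(n^2)/r}$. ∎

A $k$-anonymous mechanism in the sense of [1] has deterministic rows, so $W$ reveals $\mathbf P$. In the regime of Theorem 1, its risk is thus $\Omega(\rho^2)$, however the cohorts are chosen. Theorem 4 does better because the sites never learn the matrix.

## 8 Case Study: The Topics API

In the data model of [1], user $i$ has a set $S_i^t$ of five top topics in week $t$. These sets are independent across users and weeks, and identically distributed across users. Let $p_t[o]=\mathbb P(o\in S_i^t)$.

Consider any API that returns one topic $O^t$ per week. We measure its utility by its lift over popularity,
$$\gamma=\frac1r\sum_{t=1}^r\mathbb E\left[\mathbb 1\{O^t\in S_I^t\}-p_t[O^t]\right].$$

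**Corollary 1.** *In this data model, let $\gamma>0$ and $r\ge C\gamma^{-6}\log(n/\gamma)$.*

1. *An on-device API has random-user risk at least $c\gamma^2$.*
2. *Against any API that is a matrix mechanism, Algorithm 1 has accuracy at least $c\gamma^4$.*
3. *Any API serving at least $80/\gamma^2$ sites has matching risk at least $c\gamma^6$.*

*The constants do not depend on the taxonomy or on the popularities.*

*Proof.* Take $X_{i,t}=(\mathbf 1_{S_i^t}-p_t)/\sqrt{10}$. It is centered, and its norm is at most one because $|\mathbf 1_{S_i^t}-p_t|^2\le5+|p_t|^2\le10$. Take $f(o)=r^{-1/2}(e_{o^1},\dots,e_{o^r})$. The utility is $\gamma/\sqrt{10}$, so Lemma 2 and Theorems 2 and 3 apply. ∎

With this decoder, $\langle f(o),f(o')\rangle$ is the fraction of weeks in which two sequences agree. Algorithm 1 thus starts from the statistic used by the Hamming attack of [1], and removes the shared patterns that could mislead it.

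The exponent four cannot be improved. Suppose the top sets are uniform in a fixed taxonomy of more than five topics. Let $\mathrm{Agg}$ return, each week, a most frequent topic in the group of $p$ profiles. Its lift is at least half the expected absolute difference between the frequencies of two fixed topics. By the central limit theorem this is $\Omega(1/\sqrt p)$, with a constant that depends on the taxonomy.

By Theorem 4, the risk stays $O(1/p^2+1/n)$ for any number of weeks. This API can run week by week, keeping one parabola for each pair of a user and a site.

## 9 Discussion and Limitations

**Scope of the guarantees.** The lower bounds remain valid if the attacker has more information. The upper bounds concern two colluding sites with no side information about the profiles. Theorems 4 and 5 also require a trusted curator, and we do not claim their rates for larger coalitions.

The parabola mechanism keeps some protection even if $\mathbf P$ leaks. Each cohort has $p^3$ parabolas, and a user emits any one of them with probability at most $p^{-2}$. Its full-information random-user risk is therefore $O(1/p+p/n)$.

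**Theoretical limitations.** We assume that attributes are independent. The number of attributes needed in Theorem 2 lies between order $\rho^{-4}\log n$ and order $\rho^{-6}\log n$, and we have not determined the exponent. A logarithmic gap remains for coordinated mechanisms, and we do not know how to run the attack of Theorem 3 in polynomial time.

**Applicability.** The constants are not optimized and we report no experiments. In particular, Corollary 1 gives no numerical information about the eight-epoch study in [1]. It describes how the long-run risk must scale with utility, and how that scaling depends on what the mechanism is allowed to coordinate.

## Appendix: Proof of Lemma 1

We use the following inequality [22, Theorem 6.7]. Let $Z$ be a function of independent variables, and let $Z_e$ be its infimum over the $e$-th variable. If $\sum_e(Z-Z_e)^2\le v$ always, then $\mathbb P(Z>\mathbb EZ+y)\le e^{-y^2/(2v)}$ for all $y>0$.

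*One subspace.* Let $\Pi$ be a fixed orthogonal projection on $\mathbb R^n$ of rank at most $k$, and let $Z=\|\Pi\mathbf x\|_F$. The rows of $\mathbf x$ are independent and centered, so
$$\mathbb EZ^2=\sum_i\Pi_{ii}\,\mathbb E|x_i|^2\le k.$$
Write $Z=\max_{\|\mathbf U\|_F\le1}\langle\Pi\mathbf U,\mathbf x\rangle$ and fix a maximizer $\mathbf U$. Changing $X_{i,t}$ lowers $Z$ by at most $2/\sqrt r$ times the norm of the corresponding block of $\Pi\mathbf U$. The inequality therefore applies with $v=4/r$, and
$$\mathbb P\left(Z>(1+y)\sqrt k\right)\le e^{-kry^2/8}.$$

*A finite family of subspaces.* Let $K_k=\lceil k/\varepsilon^2\rceil\le2k/\varepsilon^2$. Let $\mathcal S_k$ be the set of $n\times k$ matrices that are sums of $K_k$ matrices of the form $\pm e_ie_j^\top$. Then
$$|\mathcal S_k|\le(2n^2)^{K_k}\le e^{2kr}.$$
For $\mathbf S\in\mathcal S_k$, let $\Pi_{\mathbf S}$ project onto its column space. Define
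$$G=\max_{k\in[n]}\ \max_{\mathbf S\in\mathcal S_k}\frac{\|\Pi_{\mathbf S}\mathbf x\|_F}{\sqrt k}.$$
For $y\ge5$, a union bound gives
$$\mathbb P(G>1+y)\le\sum_{k\ge1}e^{-kr(y^2/8-2)}\le2e^{2-y^2/8}.$$
Integrating, $\mathbb E(G-1)_+^2\le25+16e^{-9/8}<36$. Hence $\mathbb EG^2\le49$.

*General matrices.* Fix $\mathbf x$, $\mathbf V$ and $\mathbf Q\ne0$. Sample $K_k$ positions $(i,j)$ independently, with probabilities $|\mathbf Q[i,j]|/\|\mathbf Q\|_1$. Let $\mathbf S\in\mathcal S_k$ be the sum of the corresponding matrices $\operatorname{sign}(\mathbf Q[i,j])\,e_ie_j^\top$, and put $\tilde{\mathbf Q}=\|\mathbf Q\|_1\mathbf S/K_k$.

With expectations taken over this sampling only, $\mathbb E\tilde{\mathbf Q}=\mathbf Q$. Since the rows of $\mathbf V$ have norm at most one,
$$\mathbb E\|\tilde{\mathbf Q}\mathbf V\|_F^2\le\|\mathbf Q\mathbf V\|_F^2+\|\mathbf Q\|_1^2/K_k.$$
The columns of $\tilde{\mathbf Q}\mathbf V$ lie in the column space of $\mathbf S$. Therefore
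$$\langle\mathbf Q\mathbf V,\mathbf x\rangle=\mathbb E\langle\tilde{\mathbf Q}\mathbf V,\Pi_{\mathbf S}\mathbf x\rangle\le G\sqrt k\left(\|\mathbf Q\mathbf V\|_F+\frac{\|\mathbf Q\|_1}{\sqrt{K_k}}\right).$$
Since $\sqrt{k/K_k}\le\varepsilon$, the lemma follows. ∎

## References

[1] CJ Carey, T. Dick, A. Epasto, A. Javanmard, J. Karlin, S. Kumar, A. Muñoz Medina, V. Mirrokni, G. H. Nunes, S. Vassilvitskii, P. Zhong. Measuring re-identification risk. arXiv:2304.07210, 2023.

[2] N. Jha, M. Trevisan, E. Leonardi, M. Mellia. On the robustness of Topics API to a re-identification attack. *PoPETs*, 2023.

[3] Y. Beugin, P. McDaniel. Interest-disclosing mechanisms for advertising are privacy-exposing (not preserving). *PoPETs*, 2024.

[4] M. S. Alvim, N. Fernandes, A. McIver, G. H. Nunes. The privacy-utility trade-off in the Topics API. *ACM CCS*, 2024.

[5] D. Cullina, P. Mittal, N. Kiyavash. Fundamental limits of database alignment. *ISIT*, 2018.

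[6] N. Takbiri, A. Houmansadr, D. L. Goeckel, H. Pishro-Nik. Matching anonymized and obfuscated time series to users' profiles. arXiv:1710.00197, 2017.

[7] Z. Liu, A. Li. Cross-silo de-anonymization under local differential privacy: threat model, phase transition, and coordination necessity. arXiv:2606.16763, 2026.

[8] L. Sweeney. k-anonymity: a model for protecting privacy. *Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems*, 2002.

[9] C. C. Aggarwal. On k-anonymity and the curse of dimensionality. *VLDB*, 2005.

[10] A. Narayanan, V. Shmatikov. Robust de-anonymization of large sparse datasets. *IEEE S&P*, 2008.

[11] I. Dinur, K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.

[12] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[13] I. Issa, A. B. Wagner, S. Kamath. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 2020.

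[14] S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Processing*, 1993.

[15] H. Barnum, E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. *J. Math. Phys.*, 2002.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[17] W. Kautz, R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.

[18] B. D. McKay, N. C. Wormald. Uniform generation of random regular graphs of moderate degree. *J. Algorithms*, 1990.

[19] I. Mironov. Rényi differential privacy. *IEEE CSF*, 2017.

[20] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[21] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[22] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
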